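# The Delaunay Weighted Two-sample Test for Arbitrary Densities: Consistency and a Sharp Balance Condition for Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theorems of Gu, Tan and Yin for the Delaunay weighted two-sample test assume Lipschitz densities and an unverified bound on the degrees of a random triangulation. We study the test without these assumptions, in fixed dimension $d$, with exact weights and with sample sizes $n_1,n_0$ of the same order. The test is consistent for every pair of distinct densities. Its statistic is asymptotically normal under every null density if $n_1-n_0=O(\sqrt{n_1+n_0})$. In $\mathbb R^d$ with $d\ge2$, any larger imbalance makes normality fail for some infinitely differentiable density. For general sample sizes we give a necessary and sufficient condition for normality, and show that a reweighted statistic is asymptotically normal under every null density. For compactly supported densities on $\mathbb R^d$, Hölder smoothness above $(d-3)/2$ ensures normality of the original statistic. Smoothness below $(d-7)/2$ does not when the limiting sample proportions differ.

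## 1. Introduction

Many multivariate two-sample tests join nearby observations of the pooled sample and count how often the joined observations share a label. The classical choices are the minimum spanning tree (Friedman and Rafsky, 1979) and the nearest neighbor graph (Schilling, 1986; Henze, 1988). In fixed dimension both graphs have degrees bounded by a constant, a fact that underlies their theory under general densities (Henze and Penrose, 1999).

Gu, Tan and Yin (2024) introduced a test that also uses directions. It represents each observation by barycentric weights in the Delaunay triangulation of the remaining ones. Their Theorems 2 and 3 state asymptotic normality under the null and consistency under three conditions, where $n=n_1+n_0$:

- (i) $n_1/n\to\kappa\in(0,1)$;
- (ii) the densities are Lipschitz;
- (iii) $\sum_i|\mathcal N_i|^4=o(n^\nu)$ for some $\nu<9/4$, where $\mathcal N_i$ is the Delaunay neighborhood of the $i$th observation.

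Condition (iii) is meant to exclude hubs, since Delaunay degrees have no constant bound. It concerns the random graph, so it leaves open which distributions the theorems cover.

General limit theorems for graph statistics do not settle this question. Zhu and Chen (2024) gave sufficient conditions on the degrees and short cycles of an unweighted graph. Bhattacharya et al. (2022) and Athreya et al. (2026) characterized normality for independent labels through spectra and moments. These conditions must still be checked for the graph at hand. Bounds on the maximum Delaunay degree are available for homogeneous samples (Bern et al., 1991; Broutin et al., 2016; Bonnet and Chenavier, 2020), but they do not extend to arbitrary densities.

We keep condition (i) and obtain the following.

1. Consistency needs neither (ii) nor (iii).
2. Normality needs neither (ii) nor (iii) if $n_1-n_0=O(\sqrt n)$. In $\mathbb R^d$, $d\ge2$, these are exactly the sample sizes for which normality holds under every density.
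3. For general sample sizes, one computable ratio decides normality. The reweighting of Chen et al. (2018) gives a statistic that is asymptotically normal under every density.
4. For compactly supported densities on $\mathbb R^d$ and $\kappa\ne1/2$, the Hölder smoothness needed to guarantee normality is $d/2+O(1)$.

We also show that, along a suitable sequence of sample sizes, (i)–(iii) can hold while normality fails.

Sections 2 and 3 describe the model and the test. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the supplementary material that follows.

## 2. Sampling Model and Delaunay Triangulation

### 2.1 Sampling Model

Let $\mathcal M\subset\mathbb R^D$ be a smooth, geodesically convex Riemannian manifold of fixed dimension $d$, whose boundary, if any, has zero volume. Write $d_{\mathcal M}$ for its distance and $B(x,r)$ for a closed ball.

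We observe independent i.i.d. samples of sizes $n_1$ and $n_0$ from distributions $F$ and $G$ with densities $f$ and $g$ with respect to volume. The null hypothesis is $F=G$. The pooled sample $\mathbb Z=\{z_1,\dots,z_n\}$ is listed in random order. The label $\delta_i$ is $1$ if $z_i$ comes from the first sample and $0$ otherwise.

Put $p=n_1/n$ and $q=1-p$. **Throughout, limits are taken along an arbitrary sequence of sample sizes with $n\to\infty$ and $p\to\kappa\in(0,1)$.** Positive constants $c,C$ do not depend on $n$ and may change from line to line.

For $\alpha\ge0$, a density $f$ on $\mathbb R^d$ is *$\alpha$-smooth* if it is bounded and there is a constant $L$ such that, for every $x$, some polynomial $P_x$ of degree at most $\alpha$ satisfies
$$|f(y)-P_x(y)|\le L\|y-x\|^\alpha\qquad\text{for all }y\in\mathbb R^d.$$
This includes the usual Hölder class. Bounded densities are $0$-smooth and Lipschitz densities are $1$-smooth.

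### 2.2 Delaunay Triangulation

A Delaunay triangulation divides the convex hull of a point set into simplices, each inscribed in a ball whose interior avoids the set. In $\mathbb R^d$ it exists and is unique almost surely. Two points are *neighbors* in it when they lie on the boundary of a ball with no sample point in its interior. The set $\mathcal N_i$ consists of $z_i$ and its neighbors.

On a curved manifold we assume, as Gu et al. (2024) do, that the triangulation and the weights below are defined almost surely.

## 3. Delaunay Weighted Test

### 3.1 Delaunay Weight

Let $z_i^*$ be the projection of $z_i$ onto the convex hull of $\mathbb Z\setminus\{z_i\}$. The weights $\gamma_{ij}$ are the barycentric coordinates of $z_i^*$ in the Delaunay simplex of $\mathbb Z\setminus\{z_i\}$ that contains it. On a general manifold we use only two properties of $\Gamma=(\gamma_{ij})$.

**(W1)** The matrix $\Gamma$ depends on $\mathbb Z$ alone and has zero diagonal. Each row is a probability vector with at most $d+1$ nonzero entries.

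**(W2)** We have $d_{\mathcal M}(z_i,z_i^*)\le\min_{k\ne i}d_{\mathcal M}(z_i,z_k)$. Some closed ball contains $z_i^*$ and all $z_j$ with $\gamma_{ij}>0$, while the corresponding open ball avoids $\mathbb Z\setminus\{z_i\}$.

If the nearest point of the hull is not unique, the tie-breaking rule of Gu et al. (2024) gives the inequality in (W2) for the ambient distance with a factor $2$. This changes only constants in Section S1.

In $\mathbb R^d$ we also use a third property.

**(W3)** We have $\sum_j\gamma_{ij}z_j=z_i^*$. There is a closed ball or half-space $B_i$ that has $z_i$ as its only interior sample point and has all $z_j$ with $\gamma_{ij}>0$ on its boundary.

Here $B_i$ is the circumscribed ball if $z_i^*=z_i$, and $\{x:\langle x-z_i^*,z_i-z_i^*\rangle\ge0\}$ otherwise.

Define the incoming weights
$$w_j=\sum_i\gamma_{ij},\qquad w^*=\max_jw_j,$$
so that $\sum_jw_j=n$. In $\mathbb R^d$, if $\gamma_{ij}>0$, the ball through $z_i$ that is internally tangent to $B_i$ at $z_j$ has no interior sample point. Hence $z_i$ and $z_j$ are neighbors, and $w_j\le|\mathcal N_j|$.

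### 3.2 Test Statistics

The statistic of Gu et al. (2024) and its reweighted version, modeled on Chen et al. (2018), are
$$T_{\rm DW}=\frac1n\sum_{i,j}\gamma_{ij}I(\delta_i=\delta_j),\qquad
T_{\rm RW}=\frac1n\sum_{i,j}\gamma_{ij}\{q\delta_i\delta_j+p(1-\delta_i)(1-\delta_j)\}.$$

### 3.3 Permutation Test

Given $\mathbb Z$, the null distribution of the labels is uniform over all vectors with $n_1$ ones. Let $S_{\rm DW}$ and $S_{\rm RW}$ be the two statistics standardized by their mean and variance under this distribution, set to zero if the variance vanishes. With $B$ random permutations, the p-value of a statistic $T$ is $\{1+\sum_{b=1}^B I(T^{(b)}\ge T)\}/(B+1)$.

## 4. Theoretical Analysis

The null behavior of $T_{\rm DW}$ is governed by
$$\Lambda_n=\frac{(p-q)^2(w^*)^2}{n+(p-q)^2\sum_jw_j^2}.$$

**Theorem 1.** *Let $F=G$ have an arbitrary density on $\mathcal M$.*

*(a) $S_{\rm RW}\xrightarrow{D}N(0,1)$.*

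*(b) $S_{\rm DW}\xrightarrow{D}N(0,1)$ if and only if $\Lambda_n\to0$ in probability.*

*(c) If $n_1-n_0=O(\sqrt n)$, then $S_{\rm DW}\xrightarrow{D}N(0,1)$.*

*Whenever one of these limits holds, it also holds conditionally on $\mathbb Z$, in probability.*

The proof is in Section S2. Its geometric input, proved in Section S1, is that $w^*=o_P(n)$ for every density. This allows hubs far larger than (iii) does. The next theorem shows that the balance condition in (c) cannot be weakened.

**Theorem 2.** *Let $\mathcal M=\mathbb R^d$ with $d\ge2$, and let $F=G$.*

*(a) If $|n_1-n_0|/\sqrt n$ is unbounded, there is a density with bounded derivatives of all orders for which $S_{\rm DW}$ does not converge to $N(0,1)$. Thus $S_{\rm DW}\xrightarrow{D}N(0,1)$ for every density if and only if $n_1-n_0=O(\sqrt n)$.*

*(b) Let $d=2$, $\kappa\ne1/2$ and $\nu>2$. There are a density with bounded derivatives of all orders and a subsequence of sample sizes along which $\sum_i|\mathcal N_i|^4=o(n^\nu)$ almost surely, but $S_{\rm DW}$ does not converge to $N(0,1)$.*

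The proof is in Section S4. In $\mathbb R^d$, the bound $\sum_i|\mathcal N_i|^4=o_P(n^2)$ gives $w^*=o_P(\sqrt n)$ and hence normality. So if Theorem 2 of Gu et al. (2024) is read along arbitrary sequences of sample sizes, its exponent must be lowered to $2$ when $\kappa\ne1/2$. We do not claim that our example satisfies (iii) outside the subsequence.

For unbalanced samples, (iii) can be replaced by assumptions on the density alone.

**Theorem 3.** *Let $\mathcal M=\mathbb R^d$ with $d\ge2$, let $F=G$, and let $\alpha\ge0$.*

*(a) Suppose that $\alpha>(d-3)/2$, that $f$ is $\alpha$-smooth, and that $\int\|x\|^bf(x)\,dx<\infty$ for some*
$$b>\frac{(d-1)(d+\alpha)}{2\alpha+3-d}.$$
*Then $\max_i|\mathcal N_i|=o_P(\sqrt n)$, and $S_{\rm DW}\xrightarrow{D}N(0,1)$ for every $\kappa\in(0,1)$.*

*(b) If $\alpha<(d-7)/2$ and $\kappa\ne1/2$, there is an $\alpha$-smooth density supported in the unit ball for which $S_{\rm DW}$ does not converge to $N(0,1)$.*

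The two parts are proved in Sections S3 and S4. Part (a) needs no lower bound on $f$ and no regularity of its support. It covers finite Gaussian mixtures in every dimension and Student densities with more than $(d-1)/2$ degrees of freedom. For compactly supported Lipschitz densities on $\mathbb R^d$, normality always holds when $d\le4$ and can fail when $d\ge10$. On the line $w^*\le2$, so normality holds for every density.

Consistency requires none of these restrictions. Put $h=\kappa f+(1-\kappa)g$ and
$$\Delta=\kappa^2(1-\kappa)^2\int_{\{h>0\}}\frac{(f-g)^2}{h}.$$

**Theorem 4.** *For arbitrary densities $f$ and $g$ on $\mathcal M$,*
$$T_{\rm DW}\xrightarrow{P}\kappa^2+(1-\kappa)^2+2\Delta,\qquad T_{\rm RW}\xrightarrow{P}\kappa(1-\kappa)+\Delta.$$
*If $F\ne G$, both permutation tests at level $\alpha_0\in(0,1)$ reject with probability tending to one, provided that $B\to\infty$ or that $B$ is fixed with $1/(B+1)\le\alpha_0$.*

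The proof is in Section S5. The first limit is the functional that Henze and Penrose (1999) obtained for the minimum spanning tree.

## 5. Discussions

In fixed dimension, hubs never destroy consistency. They affect the null limit only through a linear term proportional to $n_1-n_0$. The statistic $T_{\rm RW}$ removes that term at no extra computational cost, so its normal calibration is asymptotically valid for every density. Our counterexamples concern normal calibration only, and the permutation test keeps its level in all of them.

Theorem 3 leaves the range $(d-7)/2\le\alpha\le(d-3)/2$ open, and we have proved it only in Euclidean space. We have not treated growing dimension or the error caused by learning the manifold.

# Supplementary Material

## S1. Incoming Weights under Arbitrary Densities

Let $R_i=\max\{d_{\mathcal M}(z_i,z_j):\gamma_{ij}>0\}$. The next lemma takes the place of the deterministic bound of Stone (1977) for nearest neighbors. The shrinking of the containing simplex was studied in Euclidean space by Liu and Yin (2019).

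**Lemma 1.** *For arbitrary densities $f$ and $g$,*
$$\lim_{M\to\infty}\limsup_n\frac1nE\,\#\{i:R_i>Mn^{-1/d}\}=0,\tag{1}$$
$$\lim_{K\to\infty}\limsup_n\frac1nE\sum_jw_jI(w_j>K)=0.\tag{2}$$
*In particular, $w^*=o_P(n)$.*

*Proof.* Suppose that every point of $B(z_i,2r)$ is at distance less than $r$ from $\mathbb Z\setminus\{z_i\}$. We claim that $R_i<3r$.

By (W2), $d_{\mathcal M}(z_i,z_i^*)<r$. Let $B(o,\varrho)$ be the ball in (W2), and suppose that $\varrho\ge r$. Move from $z_i^*$ toward $o$ along a shortest geodesic, through distance $\min\{r,d_{\mathcal M}(z_i^*,o)\}$, to a point $o'$. Then $d_{\mathcal M}(o',o)\le\varrho-r$, so the open ball of radius $r$ about $o'$ avoids $\mathbb Z\setminus\{z_i\}$. Since $o'\in B(z_i,2r)$, this is a contradiction. Hence $\varrho<r$, and the claim follows.

Condition on an observation $z_i=x$ from $F$. For $F$-almost every $x$, we have $f(x)>0$, and $x$ is an interior point of $\mathcal M$ and a Lebesgue point of $f$ and $g$. For small $r$, normal coordinates show that $B(x,2r)$ is covered by at most $C$ balls of radius $r/3$ centered in it. Each has $F$-mass at least $cf(x)r^d$. The claim applies if each contains another observation. Taking $3r=Mn^{-1/d}$ gives
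$$\limsup_nP(R_i>Mn^{-1/d}\mid z_i=x)\le C\exp\{-cf(x)M^d\}.$$
The same argument applies to $G$. Fatou's lemma and dominated convergence give (1).

Put $u=Mn^{-1/d}$. Call $i$ *good* if $R_i\le u$ and $B(z_i,2u)$ contains at most $K/2$ observations. Given $z_i=x$ as above, the expected number of observations in this ball has upper limit at most $1+C\{f(x)+g(x)\}M^d$. The limiting expected fraction of bad indices can therefore be made arbitrarily small by choosing first $M$ and then $K$ large.

The good observations that give weight to a fixed $z_j$ lie within $2u$ of one another, so there are at most $K/2$ of them. If $w_j>K$, at least half of $w_j$ comes from bad rows. Thus $\sum_jw_jI(w_j>K)$ is at most twice the number of bad indices, which proves (2). Finally, $w^*\le K+\sum_jw_jI(w_j>K)$. ∎

## S2. Proof of Theorem 1

Condition on $\mathbb Z$. Put $\xi_i=\delta_i-p$ and $a_{ij}=\gamma_{ij}+\gamma_{ji}$. For $|\lambda|\le1$, define
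$$X_\lambda(\xi)=\lambda\sum_j(w_j-1)\xi_j+2\sum_{i<j}a_{ij}\xi_i\xi_j.$$
Since $\sum_i\xi_i=0$, expanding the two statistics gives
$$nT_{\rm DW}=n(p^2+q^2)+X_{p-q}(\xi),\qquad 2nT_{\rm RW}=2npq+X_0(\xi).\tag{3}$$

Let $\delta_i'$ be i.i.d. Bernoulli$(p)$ variables and put $\xi_i'=\delta_i'-p$. By (W1), $n/(d+1)\le\sum_{i<j}a_{ij}^2\le2n$. Hence $X_\lambda(\xi')$ is centered, with variance
$$\sigma^2=\lambda^2pq\sum_j(w_j-1)^2+4p^2q^2\sum_{i<j}a_{ij}^2\asymp n+\lambda^2\sum_jw_j^2.\tag{4}$$

Following Hájek (1960), obtain $\delta$ from $\delta'$ by switching $|\sum_i\xi_i'|$ uniformly chosen labels of the type in excess. Then $\delta$ has the permutation distribution, the pairs $(\delta_i,\delta_i')$ are exchangeable, and $P(\delta_1\ne\delta_1')\le n^{-1/2}$.

**Lemma 2.** *Under this coupling,*
$$E\{X_\lambda(\xi)-X_\lambda(\xi')\}^2\le C(n^{-1/2}+w^*/n)\sigma^2.$$

*Proof.* By exchangeability and $\sum_j(w_j-1)=0$, the linear parts differ in mean square by at most $2n^{-1/2}\lambda^2\sum_j(w_j-1)^2$.

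For the quadratic parts, put $D_{ij}=\xi_i\xi_j-\xi_i'\xi_j'$ and
$$e_2=ED_{12}^2,\qquad e_1=ED_{12}D_{13},\qquad e_0=ED_{12}D_{34}.$$
The switching probability gives $e_2=O(n^{-1/2})$. With $\Sigma=\sum_j\xi_j'$,
$$\sum_{j\ne1}D_{1j}=-\xi_1'\Sigma+O(1),\qquad 2\sum_{i<j}D_{ij}=-\Sigma^2+O(n).$$
Taking second moments yields
$$(n-1)e_2+(n-1)(n-2)e_1=O(n),$$
$$\tbinom n2e_2+n(n-1)(n-2)e_1+\tbinom n2\tbinom{n-2}2e_0=O(n^2).$$
Thus $e_1=O(n^{-1})$ and $e_0=O(n^{-2})$. Since $\sum_ja_{ij}=1+w_i$ and $\sum_iw_i^2\le nw^*$,
$$E\Big(\sum_{i<j}a_{ij}D_{ij}\Big)^2\le2ne_2+|e_1|\sum_i(1+w_i)^2+n^2|e_0|\le C(\sqrt n+w^*).$$
Now apply (4). ∎

By Lemma 1, there are constants $\omega_n\to0$ with $\omega_n\ge n^{-1/2}$ and $P(w^*\le\omega_nn)\to1$. All conditional estimates below are uniform on this event. By Lemma 2, the standardized statistic differs by $o(1)$ in conditional $L^2$ from
$$\frac{X_\lambda(\xi')}{\sigma}=\sum_j\beta_j\zeta_j+\sum_{i<j}Q_{ij}\zeta_i\zeta_j,$$
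where
$$\zeta_j=\frac{\xi_j'}{\sqrt{pq}},\qquad\beta_j=\frac{\lambda\sqrt{pq}\,(w_j-1)}{\sigma},\qquad Q=\frac{2pq(\Gamma+\Gamma^\top)}{\sigma}.$$
The rows of $\Gamma$ sum to $1$ and its columns to at most $w^*$. So its operator norm satisfies $\|\Gamma\|^2\le w^*$, and $\|Q\|^2\le C\omega_n$.

We now separate the influential vertices, a device also used by Bhattacharya et al. (2022). Let $J=\{j:|\beta_j|>\omega_n^{1/4}\}$, so that $|J|\le\omega_n^{-1/2}$. The quadratic terms involving $J$ have total variance at most $|J|\,\|Q\|^2=o(1)$, and we delete them. What remains is
$$\sum_{j\in J}\beta_j\zeta_j+W,$$
where $W$ is independent of the first sum. Its variance is $v+o(1)$, with $v=1-\sum_{j\in J}\beta_j^2$.

The influence of a variable in a multilinear polynomial is the sum of the squared coefficients of the monomials containing it. In $W$, every influence is at most $\omega_n^{1/2}+\|Q\|^2=o(1)$.

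We use Theorem 2.1 of Mossel et al. (2010). Consider a multilinear polynomial of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. Replacing these variables by independent standard normals changes its distribution function, uniformly, by an amount that tends to zero with the largest influence.

Along subsequences with $v\to0$, the variable $W$ is negligible. Along subsequences with $v$ bounded below, we make this replacement. Diagonalization then gives a sum $\sum_k\{b_kG_k+\mu_k(G_k^2-1)/2\}$ in independent standard normals, with $\max_k|\mu_k|\le\|Q\|$. Its log characteristic function at $u$ is
$$\sum_k\Big\{-\frac12\log(1-{\rm i}u\mu_k)-\frac{{\rm i}u\mu_k}2-\frac{u^2b_k^2}{2(1-{\rm i}u\mu_k)}\Big\}=-\frac{u^2v}2+o(1).$$
Consequently, the conditional law of the standardized statistic is within $o(1)$, in bounded Lipschitz distance, of the conditional law of
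$$Y_n=\sum_{j\in J}\beta_j\zeta_j+\sqrt v\,G_0,$$
where $G_0$ is an independent standard normal variable.

*Part (a).* If $\lambda=0$, then $J$ is empty and $Y_n$ is standard normal.

*Part (b).* Take $\lambda=p-q$. By (4), $\Lambda_n\to0$ in probability if and only if $\max_j|\beta_j|\to0$ in probability. In that case Lindeberg's theorem gives conditional normality of $Y_n$, and hence of $S_{\rm DW}$.

Conversely, suppose that $S_{\rm DW}$, and hence $Y_n$, converges to $N(0,1)$. Hoeffding's inequality shows that $Y_n$ is uniformly sub-Gaussian, so its moments converge. Therefore
$$EY_n^3=\frac{q-p}{\sqrt{pq}}E\sum_{j\in J}\beta_j^3\to0,\qquad EY_n^4-3=\frac{1-6pq}{pq}E\sum_{j\in J}\beta_j^4\to0.$$
If $\kappa=1/2$, the second limit gives $\max_j|\beta_j|\to0$ in probability. If $\kappa\ne1/2$, note that $w_j\le1$ implies $|\beta_j|\le Cn^{-1/2}$, and so $j\notin J$ for large $n$. All $\beta_j$ with $j\in J$ thus have the same sign, and the first limit gives the same conclusion.

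*Part (c).* By Lemma 1,
$$\Lambda_n\le\frac{(n_1-n_0)^2}{n}\Big(\frac{w^*}n\Big)^2=o_P(1).\qquad∎$$

## S3. Proof of Theorem 3(a)

Let $d\ge2$, let $f$ be $\alpha$-smooth, and put
$$\theta=\frac{d-1}{d+1+2\alpha}.$$
Let $V_s(z)$ be the union of all closed balls of $F$-mass at most $s$ that have $z$ on their boundary. Bounds on its measure are understood as bounds on outer measure.

Inversion about $z$ turns these balls into half-spaces, as in Brown (1979). It thereby relates $V_s(z)$ to the wet part of Bárány and Larman (1988). For $\alpha=0$, the exponent $\theta$ is the one familiar from convex hulls under bounded densities (see Brunel, 2017). The next lemma shows how smoothness improves it.

**Lemma 3.** *Uniformly in $z\in\mathbb R^d$, $R\ge1$ and $0<s<1/2$,*
$$F\{V_s(z)\cap B(0,R)\}\le Cs\,(R^{d+\alpha}/s)^\theta.$$

*Proof.* All norms on polynomials of degree at most $\alpha$ are equivalent. By translation and scaling, $\int_{B(x,36u)}|P_x|\le C\int_{B(x,u)}|P_x|$. Hence
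$$F\{B(x,36u)\}\le C\big[F\{B(x,u)\}+u^{d+\alpha}\big]\qquad\text{for all }x\text{ and }u>0.\tag{5}$$

We first prove that, if $\|a-z\|\ge4r$, then
$$F\{V_s(z)\cap B(a,r)\}\le Cs\{1+(r^{d+\alpha}/s)^\theta\}.\tag{6}$$

*Step 1: inversion.* Set
$$\Phi(x)=\frac{\|a-z\|^2}{r}\,\frac{x-z}{\|x-z\|^2}.$$
On $B(a,2r)$ this map multiplies distances by factors between $4/(9r)$ and $4/r$. Thus $\Omega=\Phi\{B(a,2r)\}$ is a ball of diameter at most $16$. The set $\Omega_0=\Phi\{B(a,r)\}$ is at distance at least $4/9$ from its boundary.

Let $\mu$ be the image of $F$ under $\Phi$. Call an open half-space *light* if its $\mu$-mass is at most $s$. Let $K$ be the compact convex set obtained by removing all light half-spaces from $\Omega$. Every point of $\Phi\{V_s(z)\cap B(a,r)\}$ is in the closure of a light half-space, and so is not interior to $K$. Since $\mu(\partial K)=0$, it suffices to bound $\mu(\Omega_0\setminus K)$.

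*Step 2: points far from $K$.* Let $A\subset\Omega\setminus K$ be compact and convex. The compact convex sets $A\setminus H$, with $H$ light, have empty intersection. By Helly's theorem, at most $d+1$ light half-spaces cover $A$, so $\mu(A)\le(d+1)s$. If $K$ is empty, this proves (6).

Otherwise, fix $0<t\le1/10$. By Dudley (1974), $K$ is contained in an intersection of at most $Ct^{-(d-1)/2}$ closed half-spaces, and this intersection lies within distance $t$ of $K$. The part of $\Omega$ outside any one of these half-spaces is an increasing union of sets $A$ as above. Thus $\Omega_t=\{y\in\Omega:\operatorname{dist}(y,K)>t\}$ satisfies
$$\mu(\Omega_t)\le Cst^{-(d-1)/2}.$$

*Step 3: the remaining layer.* Take a maximal $t$-separated set $\{y_l\}$ in $\{y\in\Omega_0:0<\operatorname{dist}(y,K)\le t\}$. It has at most $Ct^{1-d}$ points, because the $2t$-neighborhood of $\partial K$ has volume at most $Ct$. The balls $B(y_l,t)$ cover the layer.

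Move $y_l$ a distance $3t$ directly away from its nearest point in $K$, and call the result $y_l'$. The balls $B(y_l',t)$ lie in $\Omega_t$ and have bounded overlap. With $x_l=\Phi^{-1}(y_l')$, the distance bounds in Step 1 give
$$\Phi^{-1}\{B(y_l,t)\}\subset B(x_l,9rt),\qquad B(x_l,rt/4)\subset\Phi^{-1}\{B(y_l',t)\}.$$
By (5), $\mu\{B(y_l,t)\}\le C[\mu\{B(y_l',t)\}+(rt)^{d+\alpha}]$. Summing over $l$ and using Step 2,
$$\mu(\Omega_0\setminus K)\le C\{st^{-(d-1)/2}+r^{d+\alpha}t^{1+\alpha}\}.$$
The choice $t=\min\{1/10,(s/r^{d+\alpha})^{2/(d+1+2\alpha)}\}$ proves (6).

*Step 4: summing over scales.* If $\|z\|\ge4R$, apply (6) with $a=0$ and $r=R$. Otherwise, note that $F\{B(z,s^{1/d})\}\le Cs$. Divide the rest of $B(z,5R)$ into $O\{\log(R/s)\}$ dyadic annuli. An annulus with inner radius $4r$ is covered by a bounded number of balls of radius $r$ centered in it. Sum (6) over these balls. The powers of $r$ form a geometric series, and the logarithmic term is absorbed because $\theta>0$. ∎

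The passage from measure to samples uses $\varepsilon$-nets, as in Vu (2005) and Bárány et al. (2020).

**Lemma 4.** *Take $N$ i.i.d. points from an $\alpha$-smooth density and add at most $N$ fixed points. Let $R\ge1$. With probability tending to one, uniformly in $R$ and the added points, every point has at most $C(NR^{d+\alpha})^\theta\log N$ neighbors among the i.i.d. points in $B(0,R)$.*

*Proof.* Balls have finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability tending to one, every open ball of mass greater than $s=C\log N/N$ contains one of the i.i.d. points. On this event all neighbors of $z_j$ belong to $V_s(z_j)$.

Given $z_j$, the number of other i.i.d. points in $V_s(z_j)\cap B(0,R)$ is dominated by a binomial variable. By Lemma 3, its mean is at most $u=C(NR^{d+\alpha})^\theta\log N$. For large $C$, Chernoff's inequality bounds the probability of exceeding $2u$ by $e^{-u/3}\le N^{-2}$. Take a union bound over the at most $2N$ points. ∎

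To prove Theorem 3(a), take $R=n^{1/(2b)}$. The expected number of observations outside $B(0,R)$ is $o(nR^{-b})=o(\sqrt n)$. By Lemma 4,
$$\max_j|\mathcal N_j|\le Cn^{\theta\{1+(d+\alpha)/(2b)\}}\log n+o_P(\sqrt n).$$
The assumptions on $\alpha$ and $b$ say exactly that this exponent is less than $1/2$. Hence $\Lambda_n\le(w^*)^2/n=o_P(1)$, and Theorem 1(b) applies. ∎

## S4. Proofs of Theorems 2 and 3(b)

### S4.1 Reduction to One Sample Size at a Time

Let $\mathcal D_0$ be a nonempty family of compactly supported $C^\infty$ densities. Let $\mathcal D$ be its closure in a complete metric function space in which convergence implies $L^1$ convergence. Suppose that every $f_0\in\mathcal D_0$ is the limit, along a subsequence of sample sizes, of densities $f_n\in\mathcal D_0$ satisfying
$$\liminf_nP_{f_n}(\Lambda_n>1/2)\ge e^{-1}.\tag{7}$$

For fixed $n$, the probability of any event is continuous in the density with respect to $L^1$. Thus the sets
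$$\mathcal U_k=\{f\in\mathcal D:P_f(\Lambda_n>1/2)>1/4\text{ for some sample size }n\ge k\}$$
are open and dense. By Baire's theorem their intersection is dense. By Theorem 1(b), normality fails for every density in it.

In both constructions we take
$$f_n=\Big(1-\frac{m+1}n\Big)f_0+\frac mn\,g_n+\frac1n\,h_n,\qquad m\to\infty,\quad m=o(n).$$
We call observations from the three components *background points*, *satellites* and *hubs*. With probability tending to $e^{-1}$, there is exactly one hub, denoted $z_H$, and there are between $m/2$ and $2m$ satellites.

The density $f_0$ is $\alpha$-smooth for every $\alpha$. Fix $\epsilon>0$, and condition on the component labels and the non-background points. By Lemma 4, with probability tending to one, every observation has at most $n^\epsilon$ background neighbors. The weight $w_j^0$ that $z_j$ receives from background rows then satisfies
$$\sum_j(w_j^0)^2\le n^{1+\epsilon}.\tag{8}$$

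To prove (7), it suffices to show that on the event with one hub, outside a set of vanishing probability,
$$\sum_{j\ne H}w_j^2=o(w_H^2),\qquad(p-q)^2w_H^2/n\to\infty.\tag{9}$$

### S4.2 Proof of Theorem 2

Let $\mathcal D_0$ contain all compactly supported $C^\infty$ densities. Use a complete metric for convergence in $L^1$ together with uniform convergence of the derivatives of every order, including order zero.

We prove (9) whenever, for some $\epsilon>0$,
$$n^{1/2+\epsilon}\le m=o(n),\qquad|p-q|\,m/\sqrt n\to\infty.\tag{10}$$
For part (a), pass to a subsequence along which $r_n=|n_1-n_0|/\sqrt n\to\infty$. Then $m=n/\sqrt{r_n}\ge n^{3/4}$ satisfies (10).

*Construction.* Delaunay weights are invariant under similarities. We work in the coordinates
$$x=(2n,2n,0,\dots,0)+x^{\rm original}/L_n.$$
Put $y(u)=(e^u,e^{-u},0,\dots,0)$ and $\eta=e^{-2n^4}$. Let $U$ be uniform on $[0,n^4]$. Let $V$ be independent of $U$, with a fixed $C^\infty$ density supported in the unit ball. In the new coordinates, satellites have the law of $y(U)+\eta V$, and hubs have the law of $\eta V$.

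Choose $L_n$ so large that two properties hold. First, the background lies in $\{x_1\ge n,\ x_2\ge n\}$. Second, in the original coordinates, all derivatives of $g_n$ and $h_n$ of order at most $n$ are bounded by $1$. Then $f_n\to f_0$ in $\mathcal D$.

*Weights.* With probability at least $1-1/n$, the satellite parameters $U_i$ differ pairwise by at least $n$. Consider a satellite $i$ whose parameter is neither the smallest nor the largest, and define
$$\ell_i(x)=e^{-U_i}x_1+e^{U_i}x_2.$$
Then $\ell_i\{y(u)\}=2\cosh(u-U_i)$. A displacement of length $3\eta$ changes $\ell_i$ by $o(1)$, uniformly in $i$. Hence $\ell_i(z_H)=o(1)$, and $\ell_i(z_j)\ge n$ for all $j\ne i,H$.

Take satellite parameters $U_-<U_i<U_+$. The vector $y(U_i)$ is a nonnegative combination of $y(U_-)$ and $y(U_+)$. Applying $\ell_i$ shows that the two coefficients sum to at most one. Thus $y(U_i)$ lies in the triangle with vertices $0$, $y(U_-)$ and $y(U_+)$, and so within $\eta$ of the hull of $\mathbb Z\setminus\{z_i\}$. It follows that $\|z_i^*-y(U_i)\|\le3\eta$. By (W3),
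$$2+o(1)=\ell_i(z_i^*)\ge n(1-\gamma_{iH})-o(1).$$

So $\gamma_{iH}\ge1-3/n$ for all but two satellites, and $w_H\ge m/4$ for large $n$. The satellite and hub rows together give weight at most $6$ to points other than $z_H$. With (8) and (10), this proves (9) and part (a).

*Part (b).* Choose $0<\epsilon<1/4$ with $2+9\epsilon<\nu$, and take $m=n^{1/2+\epsilon}$. Since $\kappa\ne1/2$, condition (10) holds.

With probability tending to one, there are at most $3m$ non-background points. By planarity, at most $9m$ Delaunay edges join two of them. Each of them also has at most $n^\epsilon$ background neighbors. If $k_j$ counts the non-background neighbors of $z_j$, then $\sum_jk_j\le Cmn^\epsilon$. Since $|\mathcal N_j|\le1+n^\epsilon+k_j$,
$$\sum_j|\mathcal N_j|^4\le C(n^{1+4\epsilon}+n^{2+8\epsilon})\le n^{2+9\epsilon}$$
with probability tending to one.

In the definition of $\mathcal U_k$, require also that $P_f(\sum_j|\mathcal N_j|^4>n^{2+9\epsilon})<2^{-k}$ for the same $n$. These sets remain open and dense. For a density in their intersection, we obtain a subsequence along which $\Lambda_n$ does not tend to zero in probability. Along it, the Borel–Cantelli lemma gives the degree bound almost surely. ∎

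*Remark.* The Baire argument also applies to the event $\{w^*\ge m/4\}$, for any sequence with $n^{3/4}\le m=o(n)$. So the bound $w^*=o_P(n)$ in Lemma 1 cannot be improved to any fixed smaller order, and Theorems 1 and 4 cover smooth densities for which (iii) fails.

### S4.3 Proof of Theorem 3(b)

We place one point outside a thin spherical shell. A similar configuration appears in the study of convex hulls by Bárány et al. (2020). Here we must also control the Hölder norm and the barycentric weights.

Let $\mathcal D_0$ consist of the $C^\infty$ densities with compact support in the open unit ball, with the Hölder norm of order $\alpha$. For integer $\alpha$, use the $C^\alpha$ norm. Every density in the closure $\mathcal D$ is $\alpha$-smooth.

Since $0\le\alpha<(d-7)/2$, we can choose $u$ with
$$\frac{d-1}{2(d-3)}<u<\frac{d-1}{d+1+2\alpha}.$$
Set
$$m=n^u,\qquad t=m^{-2/(d-1)},\qquad\tau=t/\log^3n,\qquad t'=t\log^2n.$$
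The two bounds on $u$ give, for some $\epsilon>0$,
$$mt=n^{1/2+\epsilon},\qquad(m/n)\tau^{-1-\alpha}\to0.\tag{11}$$

*Construction.* Suppose that $f_0$ is supported in $B(0,\rho_0)$, and fix $\rho_0<\rho<\rho_1<1$. Put $\phi(x)=\|x\|^2-\rho^2$ and $c_0=\rho^2-\rho_0^2$.

Let $g_n$ be proportional to $\chi(\phi/\tau)$, where $\chi\ge0$ is a fixed nonzero $C^\infty$ function supported in $(0,1)$. The Hölder norm of $g_n$ is $O(\tau^{-1-\alpha})$.

Let $h_n$ be a fixed smooth density supported in a small ball about $(\rho_1,0,\dots,0)$. Choose this ball inside the open unit ball and at positive distance from $B(0,\rho)$. Make it small enough that the convex hull of $z_H$ and $B(0,\rho/2)$ always contains a fixed neighborhood $O$ of $(\rho,0,\dots,0)$. By (11), $f_n\to f_0$ in $\mathcal D$.

The satellite directions are uniform on the sphere. With probability tending to one, the following statements hold.

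- **(A)** Every cap of angular radius $\sqrt{t'}$ contains between $2$ and $\log^dn$ satellite directions.
- **(B)** At least $cm$ satellites lie in $O$ and are at distance at least $\sqrt t/\log n$ from every other observation.

For (A), caps of comparable radius have expected counts of order $\log^{d-1}n$, and we apply Chernoff's inequality on a net of polynomial size. For (B), a fixed positive fraction of the shell lies in $O$. The expected number of satellites with a closer neighbor is $O(m/\log^{d-1}n)=o(m)$.

By (A), the satellites contain $B(0,\rho/2)$ in their hull even after any one of them is removed. Hence the satellites in (B) satisfy $z_i^*=z_i$.

*The empty ball of a satellite.* Fix a satellite $i$. Write the set in (W3) as $B_i=\{\psi\le0\}$, where $\psi=A\phi+\ell$, with $A\ge0$ and $\ell$ affine.

Since $\phi(z_i)\ge0$, we have $\ell(z_i)\le0$. At a background point, $\psi\ge0$ gives $\ell\ge Ac_0$. Hence $Ac_0\le2\|\nabla\ell\|$, and in particular $\nabla\ell\ne0$. Normalize so that $\|\nabla\ell\|=1$. Then $A\le2/c_0$.

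Let $\ell_0$ be the minimum of $\ell$ on $B(0,\rho)$. By (A), some satellite $z_l\ne z_i$ has direction within angle $\sqrt{t'}$ of $-\nabla\ell$. It satisfies $-A\tau\le\ell(z_l)\le\ell_0+t'$. Therefore, for large $n$,
$$\ell_0\ge-2t'.\tag{12}$$

*Weight given to satellites.* The point $z_i$ and every satellite $z_j$ with $\gamma_{ij}>0$ satisfy $\ell\le0$. By (12), their directions are within angle $C\sqrt{t'}$ of $-\nabla\ell$. By (A), each satellite therefore receives weight at most $C\log^dn$ from satellite rows.

*Weight given to the hub.* If $z_i^*=z_i$, then (W3) gives
$$\sum_j\gamma_{ij}\phi(z_j)=\phi(z_i)+\sum_j\gamma_{ij}\|z_j-z_i\|^2.$$
We have $\phi\le-c_0$ on the background, $0\le\phi\le\tau$ on satellites, and $\phi(z_H)\le1$. Thus
$$\gamma_{iH}+\tau\ge c_0\sum_{j\ {\rm background}}\gamma_{ij}+\min_{j\ne i}\|z_j-z_i\|^2.\tag{13}$$
Summing over the satellites in (B) gives $w_H\ge cmt/\log^2n$.

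*Weight given to the background.* Suppose that $\gamma_{ij}>0$ for a background point $z_j$. Then $\psi(z_j)=0$, and (12) gives
$$A\ge-A\phi(z_j)=\ell(z_j)\ge\ell_0+\rho-\rho_0\ge c.$$
So $B_i$ is a ball and $z_i^*=z_i$.

We claim that $\gamma_{iH}=0$. Otherwise $\psi$ vanishes at both $z_j$ and $z_H$. At the point $x$ where the segment between them crosses $\{\phi=0\}$, we would have
$$\ell(x)=\psi(x)=-A\|x-z_j\|\,\|x-z_H\|\le-c,$$
contrary to (12). By (13), each satellite row thus gives weight at most $\tau/c_0$ to the background.

Combining these bounds with (8), and allowing weight one for the hub's own row,
$$\sum_{j\ne H}w_j^2\le C\{n^{1+\epsilon}+m\log^dn+(m\tau)^2+1\}=o\{(mt/\log^2n)^2\}.$$
Since $\kappa\ne1/2$, the first relation in (11) also gives $(p-q)^2w_H^2/n\to\infty$. This proves (9). ∎

## S5. Proof of Theorem 4

Write either statistic as $T=n^{-1}\sum_{i,j}\gamma_{ij}k_n(\delta_i,\delta_j)$, where
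$$k_n(x,y)=xy+(1-x)(1-y)\quad\text{or}\quad k_n(x,y)=qxy+p(1-x)(1-y).$$
On $[0,1]^2$, both kernels take values in $[0,1]$ and are affine and $1$-Lipschitz in each argument. They converge uniformly to limits, denoted by $k$.

Put $\eta_n=pf/(pf+qg)$ and $\eta=\kappa f/h$, with $0/0=0$. Then $\eta_n\to\eta$ uniformly.

*Step 1: averaging over labels.* For fixed $K$, define
$$T^K=\frac1n\sum_{i,j}\gamma_{ij}I(w_j\le K)k_n(\delta_i,\delta_j).$$
Let $M^K$ be the same sum with each $\delta_i$ replaced by $\eta_n(z_i)$.

Consider first i.i.d. pairs $(z_i,\delta_i)$, where $P(\delta_i=1)=p$ and $z_i$ has density $f$ or $g$ according to its label. Given $\mathbb Z$, the labels are independent and $T^K$ has mean $M^K$. Changing one label changes $T^K$ by at most $(K+1)/n$.

The two-sample model is this model conditioned on $\sum_i\delta_i=n_1$. That event has probability at least $1/(n+1)$, because $n_1$ is a mode of the binomial distribution. The bounded differences inequality therefore gives, in the two-sample model,
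$$P(|T^K-M^K|>\epsilon)\le2(n+1)\exp\{-2n\epsilon^2/(K+1)^2\}\to0.$$
By (2), we may remove the truncation. Thus
$$T=\frac1n\sum_{i,j}\gamma_{ij}k\{\eta(z_i),\eta(z_j)\}+o_P(1).$$

*Step 2: localization.* Choose an $L$-Lipschitz function $\tilde\eta:\mathcal M\to[0,1]$ with $\int|\eta-\tilde\eta|h<\epsilon$. Then
$$\frac1n\sum_{i,j}\gamma_{ij}|\eta(z_j)-\eta(z_i)|\le\frac1n\sum_i\min(1,LR_i)+\frac{K+1}n\sum_j|\eta-\tilde\eta|(z_j)+\frac1n\sum_jw_jI(w_j>K).$$
Take expectations, and let $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. By Lemma 1, the left side tends to zero in mean.

The law of large numbers now gives $T\xrightarrow{P}\int k(\eta,\eta)h$. The stated limits follow from
$$\int(\eta-\kappa)h=0,\qquad\int(\eta-\kappa)^2h=\Delta.$$

*Step 3: the permutation test.* For permuted labels, Lemma 2 and (4) give $E\{X_\lambda(\xi)^2\mid\mathbb Z\}\le Cnw^*$. By Lemma 1, this is $o_P(n^2)$ under the alternative as well. By (3), a permuted statistic converges in probability to the corresponding limit with $\Delta=0$.

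If $F\ne G$, then $\Delta>0$, so $P(T^{(1)}\ge T)\to0$. For fixed $B$, the p-value equals $1/(B+1)$ with probability tending to one. For $B\to\infty$, its expectation tends to zero. ∎

## References

Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A. and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue* 3, 701–715.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Bern, M., Eppstein, D. and Yao, F. (1991). The expected extremes in a Delaunay triangulation. *Internat. J. Comput. Geom. Appl.* 1, 79–91.

Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2022). Asymptotic distribution of random quadratic forms. arXiv:2203.02850.

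Bonnet, G. and Chenavier, N. (2020). The maximal degree in a Poisson–Delaunay graph. *Bernoulli* 26, 948–979.

Broutin, N., Devillers, O. and Hemsley, R. (2016). Efficiently navigating a random Delaunay triangulation. *Random Structures Algorithms* 49, 95–136.

Brown, K. Q. (1979). Voronoi diagrams from convex hulls. *Inform. Process. Lett.* 9, 223–228.

Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 113, 1146–1155.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* 7, 697–717.

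Gu, J., Tan, R. and Yin, G. (2024). Delaunay weighted two-sample test for high-dimensional data by incorporating geometric information. arXiv:2404.03198.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 127–151.

Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* 16, 772–783.

Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. *Ann. Statist.* 27, 290–298.

Liu, Y. and Yin, G. (2019). Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

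Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.* 81, 799–806.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Vu, V. H. (2005). Sharp concentration of random polytopes. *Geom. Funct. Anal.* 15, 1284–1318.
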